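# Small Order Compression Schemes Can Require Hypothesis Spaces of Unbounded VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order compression scheme ranks the members of a hypothesis space once and for all. From a few retained examples it recovers the best-ranked hypothesis consistent with a sample. Darnstädt, Kiss, Simon and Zilles, who introduced these schemes, observed that the best hypothesis space can be slightly more complex than the concept class, and asked how it should be chosen.

We show that its complexity cannot be bounded. For every $k$ there is a finite class with an order compression scheme of size 6 such that every order compression scheme of size at most $k$ uses a hypothesis space of VC-dimension greater than $k$. In particular, the parameter $\mathrm{OCN}'$ is not bounded by any function of the order compression number $\mathrm{OCN}$.

The lower bound extends from orders to priors, and shows that infinite capacity can be necessary for optimal learning with a fixed preference. We construct a class on which a fixed order, or a fixed prior, achieves expected error $O(1/m)$ from $m$ examples. Every order and every prior on a hypothesis space of finite VC-dimension has worst-case expected error $\Omega(\log m/m)$ on this class for infinitely many $m$.

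*Keywords:* learning theory, sample compression schemes, hypothesis spaces, Ramsey theory

## 1. Introduction

A sample compression scheme retains a few examples of a sample and reconstructs from them a hypothesis consistent with the whole sample [1, 2]. Darnstädt, Kiss, Simon and Zilles [3] studied a particularly simple reconstruction rule: fix an order on a hypothesis space $\mathcal H$ containing the concept class $\mathcal C$, and return the first consistent hypothesis. Many learners work in this way, for instance those that return the consistent hypothesis of shortest description or smallest norm.

The choice of $\mathcal H$ matters, and finding a best one is among the problems left open in [3]. That paper compares two parameters. The first, $\mathrm{OCN}(\mathcal C)$, is the least size of an order compression scheme for $\mathcal C$. The second, $\mathrm{OCN}'(\mathcal C)$, is the least size of a proper order compression scheme for a superclass of $\mathcal C$. The paper exhibits a class with $\mathrm{OCN}=2$ and $\mathrm{OCN}'=3$, whose best hypothesis spaces have VC-dimension at least 3. This leaves open whether a hypothesis space of comparable complexity is always nearly as good as an arbitrary one. We answer this question negatively.

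- For every $k$ there is a finite class $\mathcal C$ with $\mathrm{OCN}(\mathcal C)\le 6$ such that every $\mathcal H\supseteq\mathcal C$ satisfies $\mathrm{VCD}(\mathcal H)>k$ or $\mathrm{OCN}(\mathcal C,\mathcal H)>k$. In particular, $\mathrm{OCN}'(\mathcal C)>k$ (Corollary 19).
- There is a class of VC-dimension at most 6 that is learned with expected error at most $7/(m+1)$ by a fixed order, and also by posterior sampling from a fixed prior. If the hypothesis space has finite VC-dimension, then every order and every prior has worst-case expected error at least $\ln m/(6m)$ for infinitely many $m$ (Theorem 20).
- For classes of Littlestone dimension $\ell$ the gap is bounded: $\mathrm{OCN}'\le(\ell+1)^\ell$ (Theorem 21).

The second result concerns three properties of a learner: it follows a fixed preference, its hypothesis space has finite VC-dimension, and its error has the optimal order $1/m$. The first two can always be combined, at the cost of a logarithmic factor [4]. The last two can always be combined, by a majority vote of three consistent concepts [5]. For our class the first and the last can be combined as well, but no learner has all three.

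For general compression schemes, restricting the hypothesis space has a bounded cost. Classes of VC-dimension $d$ have schemes of size $2^{O(d)}$ [6], and even of nearly quadratic size [7]. Chernikov [8] obtained size $2^{O(d)}$ with $\mathcal H=\mathcal C$, and an exponential size is then necessary [9]. Hanneke and Shaeiri [10] proved a quadratic lower bound on the recursive teaching dimension, and hence on $\mathrm{OCN}$. Their bound holds for all hypothesis spaces alike.

Two earlier results are closest to ours. Chase et al. [11] showed that embedding a class in an extremal class can increase the VC-dimension exponentially. Bousquet et al. [12] identified classes on which proper learners lose a logarithmic factor. In our results the increase is unbounded, and the learner may use any superclass of finite VC-dimension while having to learn only the original class.

Our class consists of many copies of a one-dimensional class, glued along sets on which all concepts look simple (Section 3). The gluing prevents the members of a hypothesis space of small VC-dimension from exhibiting a certain pattern, which we call a ladder (Section 4). We then show that every preference with small compression sets produces ladders (Section 5). Section 6 draws the consequences.

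## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify sets with their indicator functions. A *sample* is a finite set of labeled examples. It is *$\mathcal C$-realizable* if some concept in $\mathcal C$ is consistent with it.

### 2.1. Order Compression

We list hypotheses from the most preferred to the least preferred, which reverses the convention of [3].

**Definition 1 ([3]).** Let $\mathcal C\subseteq\mathcal H$ be finite classes, and fix a total order on $\mathcal H$. For a $\mathcal C$-realizable sample $S$, let $h_S$ be the first hypothesis consistent with $S$. The order has *size at most $k$* if every such $S$ has a subset $T$ with $|T|\le k$ and $h_T=h_S$. The least size of an order on $\mathcal H$ is $\mathrm{OCN}(\mathcal C,\mathcal H)$. Furthermore,
$$\mathrm{OCN}(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal C,\mathcal H),\qquad \mathrm{OCN}'(\mathcal C)=\min_{\mathcal H\supseteq\mathcal C}\mathrm{OCN}(\mathcal H,\mathcal H).$$

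For $T\subseteq S$, we have $h_T=h_S$ if and only if $h_T$ is consistent with $S$. By [3, Corollary 25], $\mathrm{VCD}(\mathcal C)\le\mathrm{OCN}(\mathcal C)$.

### 2.2. Priors

Given a probability measure $\pi$ on hypotheses, let $\pi(S)$ be the measure of the set of hypotheses consistent with $S$.

**Definition 2.** A *prior for $(\mathcal C,\mathcal H)$* is a probability measure $\pi$ on $\mathcal H$ with $\pi(S)>0$ for every $\mathcal C$-realizable $S$. A $\mathcal C$-realizable sample $T$ is *critical* if $\pi(T)\le\frac12\pi(T\setminus\{e\})$ for all $e\in T$.

Thus a hypothesis drawn from the posterior given $T\setminus\{e\}$ errs on $e$ with probability at least $1/2$.

**Lemma 3.**

1. Given an order on a finite $\mathcal H\supseteq \mathcal C$, let the $i$-th hypothesis have probability proportional to $3^{-i}$. If $T$ is critical, then $h_{T\setminus\{e\}}$ errs on $e$ for every $e\in T$. In particular, $|T|$ is at most the size of the order.
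2. If all critical samples of a prior $\pi$ have size at most $k$, then every realizable $S$ has a subset $T$ with $|T|\le k$ and $\pi(T)\le 2^{|S|}\pi(S)$.

*Proof.* In the first statement, the first hypothesis consistent with $T\setminus\{e\}$ carries more than two thirds of $\pi(T\setminus\{e\})$. It therefore cannot be consistent with $T$. For the second statement, delete examples from $S$ as long as some deletion increases the measure by a factor less than 2. The remaining sample is critical. □

### 2.3. Ramsey Theory

A *template* over an alphabet $G$ is a word $\alpha\in(G\cup\{*\})^w$ with at least one star. Replacing all stars by $e\in G$ gives a word $\alpha(e)\in G^w$.

**Theorem 4 (Hales and Jewett [13]).** For every finite $G$ and every $r$ there is a $w$ such that every $r$-coloring of $G^w$ is constant on $\{\alpha(e):e\in G\}$ for some template $\alpha$.

Let $\mathrm{Aut}(\mathbb Q)$ be the group of increasing bijections of $\mathbb Q$, with the topology of pointwise convergence on the discrete set $\mathbb Q$.

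**Theorem 5 (Pestov [14]).** Every continuous action of $\mathrm{Aut}(\mathbb Q)$ on a nonempty compact Hausdorff space has a fixed point.

The theorem extends to finite powers of $\mathrm{Aut}(\mathbb Q)$ by treating the factors in turn. All our actions permute the coordinates of a compact product space, and each coordinate is described by finitely many rationals. Such actions are continuous.

## 3. A Family of Classes with Order Schemes of Size Six

For $c\in\mathbb Q$, let $\tau_c=\{y\in\mathbb Q:y\le c\}$ be the *threshold* with *cut* $c$.

**Definition 6.** A *column* is a symmetric difference of one, three or five distinct thresholds. Let $\Sigma$ be the set of columns, and let $\Sigma_n$ consist of those with all cuts in $[n]$.

A sequence $A_1,\dots,A_r$ of subsets of $\mathbb Q$ spells the word $A_1(y)\cdots A_r(y)$ at each point $y\in\mathbb Q$. The sequence is *admissible* if none of these words contains $0101$ as a subsequence.

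A *ladder* is a sequence of pairs of subsets of $\mathbb Q$ with the following property: however one set is selected from each pair, every word spelled by the selection is monotone or is constant outside one position.

Selections from ladders are admissible, and repeating entries consecutively preserves admissibility. A ladder remains a ladder if we delete pairs, or take the symmetric difference of all its sets with one fixed set. We use three kinds of ladders:

- **(L1)** the pairs $\{A_t,A_t'\}$, where $A_1\subseteq A_1'\subseteq A_2\subseteq A_2'\subseteq\cdots$;
- **(L2)** the pairs $\{A,A\triangle B_t\}$, where the $B_t$ are pairwise disjoint;
- **(L3)** the pairs $\{A_t,A_t\cup B_t\}$, where $A_1\subseteq A_2\subseteq\cdots$ and the $B_t$ are disjoint from each other and from all $A_s$.

Fix $n\ge2$, and put $p=n|\Sigma_n|$ and $\eta=1/(np3^p)$. The next lemma uses the standard random construction behind sparse incomparability, as in [15].

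**Lemma 7.** There are disjoint sets $V_{j,\sigma}$ ($j\in[n]$, $\sigma\in\Sigma_n$) of a common size $s\ge2$, and a set $G$ of edges on their union $V$, with the following properties. Vertices in $V_{j,\sigma}$ are said to have *layer* $j$ and *type* $\sigma$.

1. Each edge $e$ has exactly one vertex $e(j)$ in each layer $j$, and its sequence of types is admissible.
2. Two distinct edges share at most one vertex.
3. If $(\sigma_1,\dots,\sigma_n)$ is admissible and $U_j\subseteq V_{j,\sigma_j}$ has size at least $\eta s$ for each $j$, then some edge has $e(j)\in U_j$ for all $j$.

*Proof.* Let $a$ be the number of admissible sequences in $\Sigma_n^n$, and let $K=\lceil 8n\eta^{-n}\rceil$. For each such sequence, draw $Ks$ edges with these types, independently and uniformly.

A box $U_1\times\dots\times U_n$ as in (3) receives at least $8ns$ draws in expectation. By the Chernoff bound, it receives fewer than $4ns$ with probability at most $e^{-ns}$. There are at most $a2^{ns}$ boxes. The expected number of pairs of draws sharing two vertices is at most $(aKs)^2n^2/s^2$, which does not depend on $s$.

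For large $s$ there is therefore an outcome in which every box receives at least $4ns$ draws and there are fewer than $s$ such pairs. Delete one draw from each pair. □

Let $V_j$ be the $j$-th layer. Choose $w$ by Theorem 4 for the alphabet $G$ and $2^{2^n}$ colors. Our domain is the power of $G$ used in the partite lemma of Nešetřil and Rödl [16].

**Definition 8.** Let $X_n=V_1^w\cup\dots\cup V_n^w$. For a template $\alpha$ and $v\in V_j$, let $\iota_\alpha(v)\in V_j^w$ have $u$-th coordinate $v$ if $\alpha_u=*$, and $\alpha_u(j)$ otherwise. The class $\mathcal C_n$ consists of $\emptyset$ and the concepts
$$C_{\alpha,y}=\{\iota_\alpha(v): y\text{ belongs to the type of }v\},$$
where $\alpha$ ranges over all templates and $y$ over $\mathbb Q$.

We call $\iota_\alpha(V)$ a *sheet* and $\iota_\alpha(V_j)$ a *fiber*. The *thread* of a word $(e_1,\dots,e_w)\in G^w$ consists of the $n$ instances $(e_1(j),\dots,e_w(j))$, $j\in[n]$. A *line* is a fiber or a thread.

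**Lemma 9.**

1. Two distinct instances lie on at most one line.
2. A sheet that contains two instances of a line contains the whole line. The threads in $\iota_\alpha(V)$ are the sets $\iota_\alpha(e)$, $e\in G$.
3. The intersection of the sheets of two distinct templates is contained in a line.
4. Within a given sheet or fiber, each instance $\iota_\alpha(v)$ has a well-defined type, namely that of $v$.

*Proof.* Two distinct instances of $\iota_\alpha(V_j)$ differ exactly at the star coordinates, and they show $\alpha_u(j)$ at every other coordinate $u$. Hence they determine the restriction of $\iota_\alpha$ to $V_j$.

By Lemma 7(2), two instances in different layers lie on at most one thread. Suppose $\iota_\alpha(v)$ and $\iota_\alpha(v')$ lie on the thread of $(e_1,\dots,e_w)$. The same property gives $e_u=\alpha_u$ at the non-star coordinates. At the star coordinates, $e_u$ is the unique edge $e$ through $v$ and $v'$. The thread is thus $\iota_\alpha(e)$. This proves (1), (2), and (4) for fibers.

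Now let $\alpha\ne\beta$. If they have the same star coordinates, then $\alpha_u$ and $\beta_u$ are distinct edges for some $u$. A common instance in layer $j$ requires $\alpha_u(j)=\beta_u(j)$, so all common instances lie in one fiber. Otherwise we may assume $\alpha_u=*\ne\beta_u$ for some $u$. Every common instance $\iota_\alpha(v)$ then has $v\in\beta_u$, and lies on the thread $\iota_\alpha(\beta_u)$. This proves (3). In particular, a sheet determines its template, which completes (4). □

The decision lists in the next proof are a variant of the nested differences of [17] and [3, Theorem 35].

**Theorem 10.** $\mathrm{OCN}(\mathcal C_n)\le 6$.

*Proof.* Call the empty set, the singletons, the lines and the sheets *flats*, of rank 0, 1, 2 and 3, respectively. To each flat we attach a list of some of its subsets. We concatenate these lists by increasing rank, delete repetitions, and append any missing concepts. For a flat of rank at most 1, the list consists of the flat itself.

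*Threads.* Identify a thread with $[n]$. Its list contains the sets $[c]\setminus B$, where $B\subseteq[c-1]$ is a possibly empty interval, ordered first by $c$ and then by $|B|$.

Consider a sample on the thread that has a positive example and avoids the pattern $0101$. Retain its last positive example $c$, and the first and last negative examples before $c$, if any. The first set consistent with these examples is $[c]$ minus the interval spanned by the retained negative examples. It is consistent with the whole sample.

*Fibers and sheets.* Write the type of each instance as $\tau_{c_1}\triangle\cdots\triangle\tau_{c_5}$ with $c_1\le\dots\le c_5$, repeating a cut if necessary. For $\theta\in[n+1]^5$, the hypothesis $h_\theta$ performs the tests $c_i<\theta_i$ for $i=5,4,\dots,1$. The first successful test outputs 0 if $i$ is odd and 1 if $i$ is even. If all tests fail, the output is 1. List these hypotheses by lexicographically decreasing $(\theta_5,\dots,\theta_1)$.

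Consider a sample on the flat that is labeled according to a point $y$ and has a positive example. We may assume $y\in[n+1]$, so that the labels are those of $h_{(y,\dots,y)}$. Choose $\theta_5,\dots,\theta_1$ in turn. Among the examples that fail the previous tests and whose label differs from the output of test $i$, retain one with least $c_i$, and let $\theta_i$ be this value. If there is no such example, put $\theta_i=n+1$.

By induction, $\theta_i\ge y$. Indeed, an example that fails the previous tests has $c_{i'}\ge y$ for all $i'>i$. If it also has $c_i<y$, its label is the output of test $i$. Consequently, examples that fail all tests are positive, and $h_\theta$ is consistent with the sample. Every lexicographically larger vector misclassifies a retained example. We have retained at most two negative examples and between one and three positive ones.

*The whole order.* Let $S$ be consistent with $C_{\alpha,y}$, and let $P$ be its set of positive instances. If $|P|\le1$, retain $P$. This also covers the empty concept.

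Otherwise, let $\Phi$ be the line containing $P$ if there is one, and let $\Phi=\iota_\alpha(V)$ if not. By Lemma 9, $\Phi\subseteq\iota_\alpha(V)$, so one of the two procedures above applies to the part of $S$ on $\Phi$. Retain the examples it selects. If $\Phi$ is a line, add a second positive example if necessary. If $\Phi$ is a sheet, add positive examples until there are at least two and they lie on no common line. By Lemma 9(1), this can be done with at most four positive examples in total.

At most six examples are retained. Among the flats of rank at most that of $\Phi$, only $\Phi$ contains the retained positive instances. The first hypothesis consistent with the retained examples is therefore the one found above in the list of $\Phi$. It is consistent with $S$, since the examples of $S$ outside $\Phi$ are negative. □

## 4. Hypothesis Spaces of Small VC-Dimension

This section and the next prove our main lower bound.

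**Theorem 11.** For every $k\ge1$ and all sufficiently large $n$, every prior for $(\mathcal C_n,\mathcal H)$ with $\mathrm{VCD}(\mathcal H)\le k$ has a critical sample of size greater than $k$.

Fix $k$ and put $D=2k+1$. Until the end of Section 5, we assume for contradiction that the conclusion fails for infinitely many $n$.

### 4.1. Excluding Ladders

A *formal sample* is a sample over the domain $\Sigma\times\mathbb Q$. We call $j$ the *layer* of the instance $(\sigma,j)$. A point $y\in\mathbb Q$ gives this instance the label $\sigma(y)$, and a formal sample is *realizable* if some point is consistent with it.

A formal sample *resolves* a ladder of columns $\{\sigma_t,\sigma_t'\}$, $t\in[r]$, if there are layers $j_1<\dots<j_r$ such that it gives opposite labels to $(\sigma_t,j_t)$ and $(\sigma'_t,j_t)$ for every $t$.

**Lemma 12.** For infinitely many $n$ there is a probability measure $\pi_n$ on the labelings of $\Sigma_n\times[n]$ such that every realizable sample $S$ over this domain satisfies the following.

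1. $\pi_n(S)>0$, and some $T\subseteq S$ has $|T|\le k$ and $\pi_n(T)\le2^{|S|}\pi_n(S)$.
2. If $E$ resolves a ladder of length $D$, then $\pi_n(S\cup E)\le2^{|S|}\pi_n(S)/n$.

*Proof.* Take $n$, $\mathcal H$ and $\pi$ violating Theorem 11. Color each word in $G^w$ by the restriction of $\mathcal H$ to its thread, regarded as a subset of $\{0,1\}^n$. By the choice of $w$, there is a sheet all of whose threads have the same color $\mathcal P$. Identify this sheet with $V$, and note that $\mathrm{VCD}(\mathcal P)\le k$.

Call $v\in V_{j,\sigma}$ *typical* for $h\in\mathcal H$ if $h$ takes the value $h(v)$ on at least $\eta s$ vertices of $V_{j,\sigma}$. We claim that no $h$ resolves a ladder of length $k+1$ on typical vertices, where a vertex of $V_{j,\sigma}$ stands for $(\sigma,j)$.

Suppose $h$ does so on layers $j_1<\dots<j_{k+1}$, and let $b\in\{0,1\}^{k+1}$. From the $t$-th pair, select the column whose vertex has label $b_t$. Extend the selection by repetitions to an admissible sequence of length $n$, with the $t$-th selected column in position $j_t$. By typicality and Lemma 7(3), some edge has $h(e(j_t))=b_t$ for all $t$. Since $b$ was arbitrary, $\mathcal P$ shatters $k+1$ coordinates. This contradiction proves the claim.

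Now choose a representative of each of the $p$ sets $V_{j,\sigma}$, independently and uniformly. Let $\pi_n$ be the distribution of the labels of the representatives under $\pi$. For a realizable formal sample $T$, the posterior of $\pi$ given $T$ depends only on the representatives of the instances of $T$. For each fixed $h$, any other representative is atypical with probability at most $\eta$.

There are at most $3^p$ samples $T$, and $3^pp\eta=1/n$. We can therefore fix the representatives so that the following holds for every $T$: with posterior probability at least $1-1/n$, all representatives outside $T$ are typical.

Statement (1) follows from Lemma 3. Let $T$ be as in (1) and $E$ as in (2). At least $k+1$ pairs of the ladder avoid the instances of $T$. The claim gives
$$\pi_n(S\cup E)\le\pi_n(T\cup E)\le\pi_n(T)/n\le2^{|S|}\pi_n(S)/n.\qquad\square$$

### 4.2. An Invariant Limit

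From here to the end of Section 5, all samples are formal, and a *labeling* is a function $\Sigma\times\mathbb Q\to\{0,1\}$. The group $\Gamma=\mathrm{Aut}(\mathbb Q)^2$ acts on samples and labelings. Its first factor moves cuts, and its second factor moves layers.

**Lemma 13.** There is a total preorder $\preceq$ on the realizable samples, with equivalence $\approx$, and for each realizable $S$ a probability measure $\mu_S$ on the labelings consistent with $S$, such that the following hold.

- **(P1)** The preorder is $\Gamma$-invariant, and $\mu_{\gamma S}(\gamma E)=\mu_S(E)$ for all $\gamma\in\Gamma$.
- **(P2)** $S\subseteq S'$ implies $S\preceq S'$. Every $S$ has a subset $T\approx S$ with $|T|\le k$.
- **(P3)** Let $S'$ be realizable. If $\mu_S(S')>0$, then $S'\preceq S$. If $S\subseteq S'$ and $S\approx S'$, then $\mu_S(S')>0$.
- **(P4)** If $E$ resolves a ladder of length $D$, then $\mu_S(E)=0$.

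*Proof.* A *placement* $\varphi$ maps finitely many cuts and finitely many layers into $[n]$, each by a strictly increasing map. Placements preserve realizability and ladders.

Consider the compact space of functions $r(E,S)\in[0,\infty]$, where $E$ is a sample and $S$ is a realizable sample. Let $\Omega$ consist of those $r$ for which any finitely many values are simultaneous limits of the ratios $\pi_n(\varphi E)/\pi_n(\varphi S)$, along some sequence of placements with $n\to\infty$. The set $\Omega$ is closed and $\Gamma$-invariant. It is nonempty by a diagonal argument, since there are countably many samples. Theorem 5 provides an invariant $r\in\Omega$.

Put $S\preceq S'$ if $r(S',S)<\infty$, and put $\mu_S(E)=r(S\cup E,S)$. The relation is total and transitive because ratios invert and multiply. The values $\mu_S(E)$ form consistent finite-dimensional distributions, and so define a measure. Property (P1) is the invariance of $r$. The first part of (P2) and (P3) follow from the definitions and the monotonicity of $\pi_n$. The second part of (P2) and (P4) are the limits of the inequalities in Lemma 12. □

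Let $\mathrm{supp}(S)$ be the set of labelings all of whose finite subsamples have positive $\mu_S$-measure. It is compact, and every sample of positive measure extends to a member of it. By (P4), no member resolves a ladder of length $D$.

## 5. Every Preference Produces a Ladder

We show that (P1)–(P4) are contradictory. Unless stated otherwise, an *interval* is a nonempty open interval of $\mathbb Q$ with rational endpoints. The *gaps* of a finite set in an interval are the intervals left after removing that set. Let $\Gamma(I,\Lambda)$ be the subgroup of $\Gamma$ that moves only cuts in $I$ and layers in $\Lambda$.

### 5.1. Frames

**Lemma 14.** Let $S$ be realizable, with no cut in the interval $I$ and no layer in the interval $\Lambda$. For $u<v$ in $I$ and $j\in\Lambda$, the sample $\{((\tau_u,j),0),((\tau_v,j),1)\}$ has $\mu_S$-measure zero.

*Proof.* By (P1), all these samples have the same measure $\delta$. Suppose $\delta>0$. Take more than $D/\delta$ of them, with increasing layers and $u_1<v_1<u_2<v_2<\cdots$. Some $D$ of them hold simultaneously with positive probability. Their union resolves a ladder of kind (L1), contrary to (P4). □

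A *frame* $(S_0,I,\Lambda)$ consists of two intervals $I,\Lambda$ and a sample $S_0$ that has no cut in $I$ and is consistent with the points of $I$. A *probe* is a sample of thresholds, with cuts in $I$ and layers in $\Lambda$, that is consistent with some point of $I$.

The *cost* of a probe $S$ is the least size of a set $B\subseteq S$ with $S_0\cup B\approx S_0\cup S$. By (P2), it is at most $k$. The cost of a frame is the largest cost of a probe. A frame is *minimal* if no frame has smaller cost. A *refinement* is a frame $(S_0\cup T,I',\Lambda')$ in which $T$ is a probe, $I'\subseteq I$ and $\Lambda'\subseteq\Lambda$.

**Lemma 15.** Every refinement $(S_0\cup T,I',\Lambda')$ of a minimal frame $(S_0,I,\Lambda)$ is minimal. It has a probe $R$ with $|R|\le k$ and $S_0\cup T\prec S_0\cup R$.

*Proof.* Let $\kappa$ be the minimum cost. By Lemma 14 and (P3), $\kappa\ge1$.

If $S$ is a probe of the refinement, then $T\cup S$ is a probe of the original frame. Hence some $B\subseteq T\cup S$ with $|B|\le\kappa$ satisfies $S_0\cup B\approx S_0\cup T\cup S$. By monotonicity, the cost of $S$ in the refinement is at most $|B\cap S|$. The refinement is thus minimal.

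Now choose $S$ of cost $\kappa$. Then $B\subseteq S$ and $S_0\cup T\prec S_0\cup T\cup S\approx S_0\cup B$. Take $R=B$. □

Next we find a labeling that behaves like a point on all columns with cuts in a certain range.

**Lemma 16.** There are a minimal frame $(S_0,I,\Lambda)$, a probe $T$ whose cuts span a closed interval $Q$ (possibly a point), an interval $\Lambda_0\subseteq\Lambda$ without layers of $S_0\cup T$, and a labeling $g\in\mathrm{supp}(S_0\cup T)$ such that
$$g(\sigma,j)=1\iff Q\subseteq\sigma \tag{1}$$
for all $j\in\Lambda_0$ and all columns $\sigma$ with cuts in $I\setminus Q$.

*Proof.* Start with a minimal frame, shrink $\Lambda$ so that it contains no layer of $S_0$, and fix $y\in I$. Given $M$, choose $(k+1)M$ cuts in $I$ on each side of $y$, and $(k+1)M$ layers in $\Lambda$. Let $S_M$ consist of all the resulting threshold instances, labeled by $y$. Choose $T_M\subseteq S_M$ of size at most $k$ with $S_0\cup T_M\approx S_0\cup S_M$.

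Among the gaps of the cuts of $T_M$ in $I$, some gap $I_0$ contains $M$ of the left cuts and some gap $I_1$ contains $M$ of the right cuts. Likewise, some gap $\Lambda_0$ of the layers of $T_M$ contains $M$ of the chosen layers. By (P3) and Lemma 14, $I_0\ne I_1$.

Up to $\Gamma(I,\Lambda)$, there are finitely many configurations $(T_M,I_0,I_1,\Lambda_0)$. Fix one, say $(T^*,I_0,I_1,\Lambda_0)$, that occurs for infinitely many $M$. Consider the requirements
$$g(\tau_c,j)=i\qquad(i\in\{0,1\},\ c\in I_i,\ j\in\Lambda_0).$$
By (P1) and (P3), any finitely many of them hold for some $g\in\mathrm{supp}(S_0\cup T^*)$. By compactness, some such $g$ satisfies them all. By Theorem 5, we can take $g$ invariant under $\Gamma(I_0,\Lambda_0)$ and $\Gamma(I_1,\Lambda_0)$.

Replace $I$ by the smallest interval containing $I_0\cup I_1$, and let $Q=I\setminus(I_0\cup I_1)$. This new interval contains a point consistent with $T^*$. Let $T$ consist of the examples of $T^*$ with cuts in $Q$, and add the other examples to $S_0$. The result is a refinement, hence a minimal frame.

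Equation (1) holds for thresholds. A column $\sigma$ with three or five cuts in $I\setminus Q$ has two consecutive cuts in the same $I_i$. Deleting them gives a column $\sigma'$ that agrees with $\sigma$ on $Q$. Moving only these two cuts within $I_i$ gives $D$ images $\sigma'\triangle B_t$ of $\sigma$, with the $B_t$ pairwise disjoint. If $g(\sigma,j)\ne g(\sigma',j)$, then by invariance $g$ resolves a ladder of kind (L2). This is impossible, so (1) follows by induction on the number of cuts. □

### 5.2. Accepted Sets

Fix the objects of Lemma 16. Choose disjoint intervals $J,J'\subseteq I$. By moving only cuts within $I$, obtain images $T_J$ and $T_{J'}$ of $T$ whose cuts lie in $J$ and $J'$, respectively. Name the intervals so that $S_0\cup T_J\preceq S_0\cup T_{J'}$.

Some interval $I'\subseteq J'$ makes $(S_0\cup T_{J'},I',\Lambda_0)$ a refinement. Lemma 15 gives a probe $R$ of this refinement, consistent with a point $y^*\in J'$, such that $|R|\le k$ and $S_0\cup T_J\prec S_0\cup R$.

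Put $\Gamma_0=\Gamma(J,\Lambda_0)$. Its first factor fixes $S_0\cup R$, and its second factor fixes $S_0\cup T_J$. Therefore
$$S_0\cup\gamma T_J\prec S_0\cup R\qquad\text{for all }\gamma\in\Gamma_0. \tag{2}$$

Call a realizable sample $S\supseteq S_0$ *early* if $S\preceq S_0\cup\gamma T_J$ for some $\gamma\in\Gamma_0$. Let $\mathcal F$ be the closure of the union of the sets $\mathrm{supp}(S)$ over all early $S$. It is compact and $\Gamma_0$-invariant, and none of its members resolves a ladder of length $D$. Moreover, whenever $S_0\cup E$ is realizable,
$$\text{some }f\in\mathcal F\text{ is consistent with }E\iff S_0\cup E\text{ is early}. \tag{3}$$
For the forward direction, $\mu_S(S_0\cup E)=\mu_S(E)>0$ for some early $S$, so (P3) applies. For the converse, take any member of $\mathrm{supp}(S_0\cup E)$.

Let $\mathcal A$ be the family of unions of at most two half-open intervals $(a,b]$ with $a,b\in J$, including $\emptyset$. For $A\in\mathcal A$, define an infinite set of examples $R(A)$ as follows. For each $((\tau,j),l)\in R$ and each $j'\in\Lambda_0$, include

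- $((\tau,j'),l)$, if the points of $J$ give $\tau$ the label $l$;
- $((\tau\triangle A,j'),l)$, otherwise.

The sets $\tau\triangle A$ are columns. All of $R(A)$ is consistent with $y^*$, and also with each point of $A$. We say that a labeling *accepts* $A$ if it is consistent with $R(A)$. This is a closed condition. For $\gamma\in\Gamma_0$, the labeling $\gamma f$ accepts $\gamma A$ if and only if $f$ accepts $A$.

**Lemma 17.**

1. No $f\in\mathcal F$ accepts $\emptyset$.
2. For every $y\in J$, some $f\in\mathcal F$ accepts all $A\in\mathcal A$ that have $y$ in their interior.
3. Let $\mathcal B\subseteq\mathcal A$. If any at most $k$ members of $\mathcal B$ are accepted by a common member of $\mathcal F$, then some member of $\mathcal F$ accepts all of $\mathcal B$.
4. Suppose $f\in\mathcal F$ is independent of the layer within $\Lambda_0$. Then there is no ladder of length $kD$ in $\mathcal A$ in which $f$ accepts exactly one set of each pair.

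*Proof.* (1) We have $R\subseteq R(\emptyset)$. By equation (2), $S_0\cup R$ is not early, so equation (3) applies.

(2) By compactness, it suffices to treat finitely many sets $A$. All of them contain an interval around $y$ that is free of their cuts. Move $T_J$ into this interval by an element of $\Gamma_0$. The corresponding image of $g$ belongs to $\mathcal F$. By equation (1), it labels the instances of each $R(A)$ as a point of $A$ does.

(3) Let $E$ be a finite subset of $\bigcup_{A\in\mathcal B}R(A)$. The sample $S_0\cup E$ is consistent with $y^*$. By (P2), $S_0\cup E\approx S_0\cup B$ for some $B\subseteq E$ with $|B|\le k$. By assumption, some member of $\mathcal F$ is consistent with $B$. Equation (3) now shows that $S_0\cup B$ is early. Hence $S_0\cup E$ is early, and some member of $\mathcal F$ is consistent with $E$. Conclude by compactness.

(4) In each pair $\{A_t,A_t'\}$ of such a ladder, $f$ distinguishes $\tau\triangle A_t$ from $\tau\triangle A_t'$ for some threshold $\tau$ of $R$. One threshold serves for at least $D$ pairs. Then $f$ resolves a ladder of length $D$ on any $D$ layers of $\Lambda_0$, which is impossible. □

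### 5.3. Growing a Ladder

Let $Z\subseteq J$ be finite. A labeling is *based on $Z$* if it belongs to $\mathcal F$ and is fixed by every element of $\Gamma_0$ that fixes $Z$ pointwise. Such a labeling is independent of the layer within $\Lambda_0$. A set $A\in\mathcal A$ is *generic for $Z$* if none of its cuts lies in $Z$.

**Lemma 18.** Let $f$ be based on $Z$.

1. For generic $A$, whether $f$ accepts $A$ depends only on $A\cap Z$. We may thus speak of accepted subsets of $Z$, among the unions of at most two runs of consecutive elements.
2. Let $Z'$ arise from $Z$ by replacing one element $q$ with $k+1$ *children*, lying in the gap of $Z\setminus\{q\}$ in $J$ that contains $q$. Then some $f'$ based on $Z'$ has the following properties.
   - It accepts every subset accepted by $f$, where $q$, if present, is replaced with all its children.
   - If $f$ accepts $\{z\in Z:z\le q\}$, then $f'$ accepts each set obtained from it by replacing $q$ with all but one of its children.

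*Proof.* (1) Suppose two consecutive cuts of $A$ lie in the same gap of $Z$, and let $A'$ arise by deleting them. Moving these two cuts within the gap gives $kD$ images $A'\triangle B_t$ of $A$, with the $B_t$ pairwise disjoint. By invariance, (L2) and Lemma 17(4), $f$ accepts both or neither of $A$ and $A'$.

We may therefore assume that each gap contains at most one cut of $A$. The gaps containing a cut are then determined by $A\cap Z$, and invariance gives the claim.

(2) Moving $q$ to each of its children, with the rest of $Z$ fixed, gives images $f_0,\dots,f_k\in\mathcal F$ of $f$. Let $\mathcal B$ consist of the sets generic for $Z'$ that are accepted by at least $k$ of these images. Any $k$ members of $\mathcal B$ are accepted by a common image.

By Lemma 17(3), the members of $\mathcal F$ accepting all of $\mathcal B$ form a nonempty compact set. It is invariant under the pointwise stabilizer of $Z'$ in $\Gamma_0$, which is a finite power of $\mathrm{Aut}(\mathbb Q)$. Theorem 5 gives a member $f'$ based on $Z'$. By (1), the first kind of set is accepted by all the images, and the second kind by at least $k$ of them. □

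*Proof of Theorem 11.* Fix $y\in J$. By Lemma 17(2) and Theorem 5, some $f$ based on $Z=\{y\}$ accepts $Z$.

We repeat the following step. Let the *pivot* be the last element of the shortest accepted initial segment of $Z$. Replace the pivot with $k+1$ children, and replace $f$ according to Lemma 18. The whole set $Z$ remains accepted, and $\emptyset$ is never accepted, so the pivot always exists.

The elements of $Z$ are the leaves of a growing $(k+1)$-ary tree, and each node is expanded at most once. Only finitely many nodes have depth less than $kD$. At some stage the pivot therefore has depth at least $kD$. Stop at this stage. Let $v_0,v_1,\dots$ be the path from the root to the pivot, and let $Z_t$ be the set of leaves below $v_t$, where a leaf counts as below itself. For $1\le t\le kD$, put
$$Y_t=\{z\in Z:z<\min Z_t\},\qquad W_t=\{z\in Z_{t-1}:z>\max Z_t\}.$$

The set $Y_t$ is an initial segment that does not contain the pivot, so it is rejected.

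The set $Y_t\cup W_t$ is accepted. Indeed, when $v_{t-1}$ was expanded, the initial segment ending in it was accepted. After that expansion, the segment with the child $v_t$ omitted was accepted. All later expansions preserved this.

The sets $Y_t$ increase with $t$. The sets $W_t$ are pairwise disjoint and lie to the right of every $Y_s$. Choose one cut in each gap of $Z$ in $J$, and use these cuts to represent subsets of $Z$ by subsets of $J$. The pairs $\{Y_t,Y_t\cup W_t\}$ become a ladder of kind (L3) and length $kD$ in $\mathcal A$. The labeling $f$ accepts exactly one set of each pair, contrary to Lemma 17(4). □

## 6. Consequences

### 6.1. An Unbounded Separation of OCN′ from OCN

**Corollary 19.** For every $k$ and all sufficiently large $n$, we have $\mathrm{OCN}(\mathcal C_n)\le6$, while every $\mathcal H\supseteq\mathcal C_n$ satisfies
$$\max\{\mathrm{VCD}(\mathcal H),\ \mathrm{OCN}(\mathcal C_n,\mathcal H)\}>k.$$
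In particular, $\mathrm{OCN}'(\mathcal C_n)>k$.

*Proof.* Combine Theorem 10, Theorem 11 and Lemma 3(1). The last statement holds because $\mathrm{OCN}(\mathcal H,\mathcal H)$ is at least both terms of the maximum. □

### 6.2. Learning with a Fixed Preference

We consider two kinds of learners for a class $\mathcal C$, each with a possibly infinite hypothesis space $\mathcal H$.

An *order learner* fixes a total order on $\mathcal H$ under which every $\mathcal C$-realizable sample has a first consistent hypothesis, and returns that hypothesis. This includes minimizing any fixed regularizer over the consistent hypotheses, with ties broken by a fixed order.

A *Gibbs learner* fixes a prior for $(\mathcal C,\mathcal H)$ and draws from it, conditioned on consistency with the sample.

For either learner, let $\varepsilon(m)$ be the supremum of its expected error after $m$ independent examples, over all targets in $\mathcal C$ and all distributions on the instances.

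**Theorem 20.** There is a class $\mathcal C$ of VC-dimension at most 6 on a countable domain with the following properties.

1. Some order learner and some Gibbs learner have $\varepsilon(m)\le7/(m+1)$ for all $m$.
2. Every order learner and every Gibbs learner with $\mathrm{VCD}(\mathcal H)<\infty$ has $\varepsilon(m)\ge\ln m/(6m)$ for infinitely many $m$.

*Proof.* Let $\mathcal C=\bigcup_n\mathcal C_n$ on the disjoint union of the domains $X_n$. List $\emptyset$ first, followed by the remaining hypotheses of Theorem 10 for $n=2,3,\dots$. Since a positive example determines $n$, the resulting order $h_1,h_2,\dots$ has size at most 6. Applying $\mathrm{VCD}\le\mathrm{OCN}$ to finite unions of the $\mathcal C_n$ gives $\mathrm{VCD}(\mathcal C)\le6$.

(1) Among $m+1$ examples, at most six are misclassified by the first hypothesis consistent with the others. By symmetry, the order learner has $\varepsilon(m)\le6/(m+1)$.

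For the Gibbs learner, choose the prior with $\pi(h_i)/\pi(h_{i-1})=2^{-i}$ for $i\ge 2$. If $h_i$ is consistent with the sample but is not the first such hypothesis, its posterior probability is at most $2^{-i}$. If $h_i$ has error $\delta_i$, it is consistent with probability $(1-\delta_i)^m$. The expected error thus exceeds that of the order learner by at most
$$\sum_{i\ge2}2^{-i}\delta_i(1-\delta_i)^m\le\frac1{m+1}.$$

(2) We first show that there are arbitrarily large realizable samples $T$ such that, for each $e\in T$, the learner errs on $e$ with probability at least $1/2$ when given $T\setminus\{e\}$. For a Gibbs learner, restrict the prior to $X_n$ and apply Theorem 11 with any $k\ge\mathrm{VCD}(\mathcal H)$. For an order learner, take the finitely many hypotheses it returns on realizable samples over $X_n$, restrict them to $X_n$, and apply Theorem 11 and Lemma 3(1).

We finish with the coupon collector argument used for proper learners in [12]. Let $t=|T|$, use the uniform distribution on $T$, and put $m=\lceil t\ln t\rceil$. As $t\to\infty$, the probability that exactly one example is unseen tends to $1/e$ [18]. Hence
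$$\varepsilon(m)\ge\Big(\frac1{2e}-o(1)\Big)\frac1t=\Big(\frac1{2e}-o(1)\Big)\frac{\ln m}{m},$$
and $2e<6$. □

The order of growth in (2) is the worst possible. Every consistent learner with a hypothesis space of finite VC-dimension has $\varepsilon(m)=O(\log m/m)$ [4].

### 6.3. Classes of Bounded Littlestone Dimension

Our construction uses long chains of thresholds. Some such feature is necessary, because the gap in Corollary 19 is bounded in terms of the Littlestone dimension $\mathrm{Ldim}$ [19]. We use two results of Chase and Freitag [20, Section 2].

- If $\mathrm{Ldim}(\mathcal C)=\ell$, then the class of all functions whose subsamples of size at most $\ell+1$ are $\mathcal C$-realizable also has Littlestone dimension $\ell$.
- Let $\mathrm{Ldim}(\mathcal G)\le\ell$ and $c\ge2$. Suppose each function outside $\mathcal G$ has a subsample of size at most $c$ that is not $\mathcal G$-realizable. Then every sample that is not $\mathcal G$-realizable has such a subsample of size at most $c^\ell$.

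**Theorem 21.** Every finite class of Littlestone dimension $\ell\ge1$ satisfies $\mathrm{OCN}'(\mathcal C)\le(\ell+1)^\ell$.

*Proof.* Let $\mathcal H\supseteq\mathcal C$ be the class from the first result. Every nonempty subclass of $\mathcal H$ has a member that is singled out within it by at most $\ell$ examples. To find one, repeatedly choose an instance on which the remaining members disagree, and give it a label that lowers the Littlestone dimension. Remove such members from $\mathcal H$ one at a time, and prefer those removed later.

Let $S$ be $\mathcal H$-realizable, and let $\mathcal G$ be the set of hypotheses preferred to $h_S$. If $\mathcal G$ is empty, retain nothing. Otherwise, every function outside $\mathcal H$ is distinguished from all of $\mathcal G$ by at most $\ell+1$ of its examples. Every function in $\mathcal H\setminus\mathcal G$ is distinguished from $\mathcal G$ by the at most $\ell$ examples used at its removal.

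By the second result, some $T\subseteq S$ with $|T|\le(\ell+1)^\ell$ is not $\mathcal G$-realizable. Then $h_T=h_S$. □

## 7. Conclusions

The search for a good hypothesis space for order compression cannot be confined to spaces of bounded VC-dimension, even when a scheme of size 6 exists. For learners with a fixed preference, allowing a hypothesis space that is not itself PAC-learnable can improve the rate from $\log m/m$ to $1/m$.

These results do not settle the sample compression conjecture. Our proof also uses compactness, and gives no useful estimate of how $n$ depends on $k$. The following questions remain open.

- Can the constant 6 be lowered to 2? It cannot be lowered to 1, by [3, Corollary 33].
- How fast can $\mathrm{OCN}'(\mathcal C)$ grow with $|\mathcal C|$ when $\mathrm{OCN}(\mathcal C)$ is bounded?
- Does the lower bound of Theorem 20 hold for all large $m$? Does it hold for learners that draw their order from an arbitrary distribution?
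- Does the same separation occur for a semi-algebraic class?
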